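# Sharp Rates of Asymptotic Regularity for Remotest Set Control String-Averaging Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In remotest set control string-averaging, the constraints of a convex feasibility problem are grouped into strings, the current iterate is projected onto the farthest set of each string, and these projections are averaged. The simultaneous and the greedy projection methods are the two extreme cases. We ask how the strings and the weights determine the rate at which the step lengths and the distances to the sets tend to zero, when nothing is assumed about the dimension, the number of sets or their regularity. For fixed strings and weights, the worst case at the $k$-th iterate has the exact order $k^{-1/(2+2\theta)}$, where $\theta>0$ is the total weight of the strings that are not singletons. If the strings may change and the weights are at least $\Delta\le 1/2$, then the exact order is $k^{-1/(2+\sqrt{2+2/\Delta})}$. Thus the static exponent is at least $1/4$, whereas the dynamic exponent is smaller than $1/4$ and tends to zero with $\Delta$. Both lower bounds are attained by affine subspaces and hold for every rule of breaking ties.

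**Keywords:** String-averaging; Remotest set control; Asymptotic regularity; Last iterate; Convex feasibility problem; Hardy's inequality.

## 1 Introduction

A simultaneous projection method moves toward all the constraint sets at once, while a greedy one moves only toward the farthest set. The remotest operator control methods of Censor, Nisenbaum and Reich [5], which modify the string-averaging (SA) scheme of [4], lie between these two. The indices of the constraints are arranged in "strings", each string selects its most violated constraint, and the responses of the strings are convexly combined. The method is "static" if the strings and weights are fixed, and "dynamic" otherwise.

The convergence theorems of [5] rest on asymptotic regularity: the step lengths and the residuals of the strings tend to zero. No rate is given there, and all choices of strings are treated alike. It is therefore natural to ask what the worst-case rate is, and which features of the strings and weights determine it.

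We answer this question for projections. For the static method, the exponent is
$$\frac{1}{2+2\theta},$$
where $\theta$ is the total weight of the strings that are not singletons. For the dynamic method with weights at least $\Delta\le1/2$, it is
$$\frac{1}{2+\sqrt{2+2/\Delta}}.$$
In both cases the worst case is taken over all finite families of sets, and our upper and lower bounds agree up to constant factors.

The two ends of the static formula have appeared before, and we claim no novelty for these values. The exponent $1/2$ of the simultaneous method ($\theta=0$) is classical; see, e.g., [3]. The exponent $1/4$ was put forward, with an extremal example, by Zamani and Glineur [12] for the subgradient method with Polyak step sizes. The greedy projection method, which has $\theta=1$, is a special case of that method. For greedy projections onto affine subspaces, see also [10], where the mean squared residual is bounded by $O(k^{-1/3})$.

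Other controls have been studied as well. For cyclic projections, Reich and Zalas [7] bound the distances by $o(k^{-1/4})$ for convex sets and by $o(k^{-1/2})$ for subspaces. For random projections with relaxation parameter $\theta$, the analysis of Attia et al. [1] gives the exponent $(2-\theta)/4$. Schliserman and Koren [8] improved this to $1/2$, up to logarithms, by using the independence of the samples. As far as we know, no rate was available for the intermediate static methods or for the dynamic ones. For $0<\theta<1$, our exponent is strictly smaller than the linear interpolation $(2-\theta)/4$ between the two known values.

Our upper bounds use the moving reference point of Zamani and Glineur [11]; see also [1]. We supplement it with a running average of the residuals, which is a vector for a singleton string and a scalar for any other string. Our lower bounds are built from a prescribed Gram matrix, as is customary in performance estimation [9, 12]. The positivity of this matrix is a variant of Hardy's inequality, which we prove by telescoping, in the spirit of [6, Theorem 326].

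Section 2 contains the notation and two projection inequalities, and Section 3 describes the algorithms. The rates are established in Section 4, and Section 5 discusses their scope.

## 2 Preliminaries

Let $\mathcal H$ be a real Hilbert space and let $\mathbb N=\{0,1,\dots\}$. For a nonempty, closed and convex set $C\subseteq\mathcal H$, we write $P_C$ for the projection onto $C$ and $d(\cdot,C)$ for the distance to $C$, which is a convex function. The characterization of $P_C$ (see, e.g., [2, Theorem 3.16]) can be written as
$$\langle x-P_Cx,\;x-c\rangle\ge\|x-P_Cx\|^2\qquad(x\in\mathcal H,\ c\in C).\tag{2.1}$$
Taking $c=P_Cz$ and using the Cauchy–Schwarz inequality, we obtain
$$\langle x-P_Cx,\;x-z\rangle\ge d(x,C)\,\bigl(d(x,C)-d(z,C)\bigr)\qquad(x,z\in\mathcal H).\tag{2.2}$$
If $C$ is the zero set of an affine function $H$ with $\|\nabla H\|=1$, then $d(x,C)=|H(x)|$ and $P_Cx=x-H(x)\nabla H$.

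Throughout, $(C_i)_{i\in I}$ is a finite family of closed and convex sets with $F:=\bigcap_{i\in I}C_i\neq\emptyset$, and
$$D(x):=\max_{i\in I}d(x,C_i).$$

## 3 The Algorithmic Schemes

We recall the methods of [5] in the case of projections.

**Definition 1.** A *string* is a nonempty ordered subset of $I$. A collection of strings $\Omega=\{I_t\}_{t=1}^J$ is *fit* if its union is $I$. A *weight vector* $\omega=(\omega_t)_{t=1}^J$ has positive entries with sum $1$. Put
$$G_t(x):=\max_{i\in I_t}d(x,C_i),$$
and let $\hat P_t(x):=P_{C_i}x$, where $i\in I_t$ attains this maximum. Ties may be broken by any rule.

> **Algorithm 1. The dynamic method**
>
> **Initialization:** Fix $\Delta\in(0,1/2]$ and take any $x^0\in\mathcal H$.
>
> **Iterative Step:** Select a fit collection of strings and weights $\omega_t\ge\Delta$, both of which may depend on $k$, and set $x^{k+1}=\sum_t\omega_t\hat P_t(x^k)$.

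Nothing is lost by assuming $\Delta\le1/2$, because a larger $\Delta$ allows only one string.

> **Algorithm 2. The static method**
>
> **Initialization:** Fix a fit collection $\Omega$ and a weight vector $\omega$, and take any $x^0\in\mathcal H$.
>
> **Iterative Step:** Set $x^{k+1}=\sum_{t=1}^J\omega_t\hat P_t(x^k)$.

**Definition 2.** For Algorithm 2, let $\mathcal S$ be the set of those $t$ for which $I_t$ is a singleton. The *greedy weight* and the *residual* are
$$\theta:=\sum_{t\notin\mathcal S}\omega_t,\qquad G(x):=\Bigl(\sum_{t=1}^J\omega_tG_t(x)^2\Bigr)^{1/2}.$$

Since $\Omega$ is fit, the iterates of Algorithm 2 satisfy
$$\|x^{k+1}-x^k\|\le G(x^k)\le D(x^k)\le(\min_t\omega_t)^{-1/2}\,G(x^k).\tag{3.1}$$
It is shown in [5, Section 4] that $\sum_kG(x^k)^2\le d(x^0,F)^2$. Hence the smallest of the first $k$ residuals is $O(k^{-1/2})$. The residuals need not decrease, however, so this does not give a rate for $G(x^k)$ itself.

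**Remark 3.** In [5], boundedly regular cutters may replace the projections. In that generality no rate is uniform over the operators. Given $k\ge1$, define $T:\mathbb R\to\mathbb R$ by $Tx=x-1/(2k)$ for $x>1/2$, and $Tx=0$ otherwise. This is a boundedly regular cutter with fixed point $0$, and its orbit from $x^0=1$ has $|x^{k+1}-x^k|=1/2$.

## 4 Main Results

We first prove two lemmata. The first yields both upper bounds, and the second underlies both lower bounds.

### 4.1 Two lemmata

**Lemma 4.** *For every $L\ge1$ there are an integer $n_1\geq1$ and a constant $K$ with the following property. Let $\alpha\in(0,1/2]$, $k\in\mathbb N$ and $\tau_j:=\alpha/(n_1+k-j)$. For $0\le j\le k$, let $w^j,g^j,b^j\in\mathcal H$, and let $r^j,\rho^j$ belong to another Hilbert space. Suppose that $\rho^0=0$ and that, for $j<k$,*
$$w^{j+1}=(1-\tau_j)w^j-g^j+\tau_jb^j,\qquad\rho^{j+1}=(1-\tau_j)\rho^j+\tau_jr^j.\tag{4.1}$$
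*Suppose also that for every $j\le k$, with the superscript omitted, $\|g\|,\|b\|\le L\|r\|$ and*
$$\Phi:=\|g\|^2-2\langle g,w\rangle+2\langle r,\rho\rangle-\frac{\|\rho\|^2}{\alpha}\le\min\Bigl\{0,\;L\|\rho\|^2-\frac{\|r\|^2}{L}\Bigr\}.\tag{4.2}$$
*Then $\|r^k\|\le K(k+1)^{-\alpha}\|w^0\|$.*

*Proof.* All constants in this proof depend only on $L$. Put $V_j:=\|w^j\|^2+\tau_j^{-1}\|\rho^j\|^2$. Fix $j<k$ and write $n=n_1+k-j$. Since $\tau_{j+1}^{-1}=\tau_j^{-1}-\alpha^{-1}$ and $\tau_j/\alpha=1/n$, expanding the squares gives
$$V_{j+1}=(1-\tau_j)^2V_j+\Phi+O\bigl(n^{-1}(\|w\|\|r\|+\|r\|^2+\|\rho\|^2)\bigr).$$
By (4.2),
$$\Phi\le n^{-1/2}\Phi\le n^{-1/2}\bigl(L\|\rho\|^2-\|r\|^2/L\bigr).$$
Moreover, $n^{-1}\|w\|\|r\|\le n^{-4/3}\|w\|^2+n^{-2/3}\|r\|^2$ and $\|\rho\|^2\le V_j/n$. If $n_1$ is large, then the total coefficient of $\|r\|^2$ is negative, and so
$$V_{j+1}\le\bigl(1-2\alpha/n+O(n^{-4/3})\bigr)V_j.$$
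Multiplying over $n_1<n\le n_1+k$ yields $V_k=O\bigl((k+1)^{-2\alpha}\|w^0\|^2\bigr)$. Finally, (4.2) at $j=k$ gives
$$\|r^k\|^2/L\le(L+1)\bigl(V_k+2\|r^k\|\sqrt{V_k}\bigr),$$
whence $\|r^k\|=O(\sqrt{V_k})$. ∎

In the lower bounds, time is counted backwards. An index $n$ runs from $N=n_0+k$ down to a large fixed integer $n_0$, and the distance $R_n$ to the remotest selected set increases along the run. We put
$$\varepsilon_n:=n^{-1/5},\qquad\nu_n:=n^{-1/2},\qquad Q_{n,j}:=\prod_{l=n+1}^{j}(1-\nu_l)\quad(n\le j).$$
From now on, constants implied by $O(\cdot)$ do not depend on $n_0$, $N$ or the running indices. The symbol $o(1)$ denotes a quantity that tends to zero as $n_0\to\infty$, uniformly in $N$ and the running indices.

**Lemma 5.** *Let $\delta>0$, $\kappa\ge0$ and $a,a'\in\mathbb R$. Put*
$$\kappa_n:=\kappa+a\varepsilon_n,\qquad\delta_n:=\delta+a'\varepsilon_n,\qquad\gamma:=(\kappa+2\delta)/4,$$
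*and assume that $\kappa_n\ge2\varepsilon_n$ for large $n$. For every sufficiently large $n_0$ there are a constant $K$ and a decreasing positive sequence $(R_n)_{n\ge n_0}$, with $R_{n_0}=1$ and $R_{n-1}/R_n=1+O(1/n)$, for which the following holds.*

*For every $N\ge n_0$ there are vectors $v_n,y_n$ $(n_0\le n\le4N)$ in a Euclidean space $E$, with $y_{n-1}=y_n-R_nv_n$ for $n>n_0$, such that, writing $\ell_n(y):=R_n+\langle v_n,y-y_n\rangle$, we have:*

*(i) $\|v_n\|^2=\kappa_n$, and $\|\sum_nf_nv_n\|^2\ge\sum_n\varepsilon_nf_n^2$ for all real numbers $f_n$.*

*(ii) $\ell_n(y_j)=\delta_nR_n+R_j(1-\delta_nQ_{n,j})$ for $j\ge n$.*

*(iii) $(1-\kappa)R_n-(\delta+o(1))R_j\le\ell_n(y_j)<R_j$ for $j<n$.*

*(iv) There is a point $\bar y$ with $\|\bar y-y_N\|\le KN^{1/2-\gamma}$ such that $|h(\bar y)|\le Ke^{-\sqrt{N/2}}$ for every affine function $h$ satisfying $|h(y_j)-R_j|\le Q_{N,2N}$ for $j\in\{2N,4N\}$.*

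*Proof.* Let $\Lambda:=1+|a|+|a'|$ and $\gamma_n:=\gamma-\Lambda\varepsilon_n$. For large $n_0$ and $n\ge n_0$, we have $\gamma_n\ge\gamma/2$ and $\delta_n>0$, and $\gamma_n/n$ is decreasing. Define $R_n$ by $R_{n_0}=1$ and $R_{n-1}=(1+\gamma_n/n)R_n$. Define a symmetric matrix $\Gamma$, indexed by $n_0,\dots,4N$, by
$$\Gamma_{nn}:=\kappa_n,\qquad\Gamma_{nj}:=\delta_nQ_{n,j-1}\Bigl(\nu_j+\frac{\gamma_j}{j}\Bigr)-\frac{\gamma_j}{j}\quad(n<j).$$

(i) We show that $\sum_{n,j}\Gamma_{nj}f_nf_j\ge\sum_j\varepsilon_jf_j^2$. Introduce the long and short averages
$$A_j:=\frac1j\sum_{n_0\le n<j}f_n,\qquad B_j:=\frac{\nu_j}{\delta_j}\sum_{n_0\le n<j}\delta_nQ_{n,j-1}f_n.$$
The quadratic form equals $\sum_jU_j$, where
$$U_j:=\kappa_jf_j^2+2(1+\gamma_j\nu_j)\delta_jf_jB_j-2\gamma_jf_jA_j.$$
Put $\eta_j:=2\gamma_j-\kappa_j/2+\varepsilon_j$. Then $\eta_j\to\delta$, so for large $n_0$,
$$\eta_j\ge\Lambda\varepsilon_j,\qquad\delta_j-\eta_j=(2\Lambda+a'+a/2-1)\varepsilon_j\ge\Lambda\varepsilon_j.\tag{4.3}$$
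We compare $U_j$ with the increments of
$$S_j:=j\gamma_jA_j^2+\nu_j^{-1}\bigl(\delta_jB_j^2-2\eta_jA_jB_j\bigr).$$
Here $S_{n_0}=0$, and $S_j\ge0$ because $\gamma_j\delta_j\sqrt j\ge\eta_j^2$ for large $j$.

Fix $j$, write $f,A,B$ for $f_j,A_j,B_j$, and let $Z:=f^2+A^2+B^2$. The definitions give
$$A_{j+1}=A+\frac{f-A}{j+1},\qquad B_{j+1}=\bigl(1+O(1/j)\bigr)\bigl(B+\nu_j(f-B)\bigr).$$
Also, $(j+1)(\gamma_{j+1}-\gamma_j)=\Lambda\varepsilon_j/5+O(1/j)$, and the increments of $\delta_j/\nu_j$ and $\eta_j/\nu_j$ are $O(\nu_j)$. Therefore
$$S_{j+1}-S_j=\gamma_j(2fA-A^2)+\tfrac15\Lambda\varepsilon_jA^2+2(\delta_jB-\eta_jA)(f-B)+O(\nu_jZ).$$
Completing squares, we obtain
$$\begin{aligned}U_j-\varepsilon_jf^2-(S_{j+1}-S_j)={}&\varepsilon_jf^2+(\kappa_j-2\varepsilon_j)\bigl(f-\tfrac A2\bigr)^2+2\eta_j\bigl(B-\tfrac A2\bigr)^2\\&+2(\delta_j-\eta_j)B^2-\tfrac15\Lambda\varepsilon_jA^2+O(\nu_jZ).\end{aligned}$$
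Let $W:=B^2+(B-A/2)^2$, so that $A^2\le8W$ and $Z\le f^2+9W$. By (4.3), the right-hand side is at least
$$\varepsilon_j\bigl(f^2+\tfrac25W\bigr)-O\bigl(\nu_j(f^2+W)\bigr).$$
This is nonnegative for large $n_0$, since $\nu_j/\varepsilon_j\to0$. Summing over $j$ proves the claimed inequality.

In particular, $\Gamma$ is the Gram matrix of some vectors $v_n$, and these satisfy (i). Set $y_{n_0}:=0$ and $y_n:=y_{n-1}+R_nv_n$.

(ii) Both sides equal $R_n$ when $j=n$. In passing from $j-1$ to $j$, both change by
$$R_j\Gamma_{nj}=R_j-R_{j-1}+\delta_nQ_{n,j-1}\bigl(R_{j-1}-(1-\nu_j)R_j\bigr).$$

(iii) For $j<n$ we have
$$\ell_n(y_j)=(1-\kappa_n)R_n-\sum_{l=j+1}^{n-1}R_l\Gamma_{ln}.$$
Since $-R_l\Gamma_{ln}\le R_l\gamma_l/l=R_{l-1}-R_l$, this is at most $(1-\kappa_n)R_n+R_j-R_{n-1}<R_j$. Since $Q_{l,n-1}\le(1-\nu_n)^{n-1-l}$, we also have
$$\sum_{n_0\le l<n}\delta_lQ_{l,n-1}\Bigl(\nu_n+\frac{\gamma_n}{n}\Bigr)\le\delta+o(1).\tag{4.4}$$
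Together with $R_l\le R_j$ for $l>j$, this gives the lower bound.

(iv) By (4.4), $\sum_{l\le n}|\Gamma_{ln}|=O(1)$ for each $n$. Hence $\|y_j-y_N\|^2=O(NR_N^2)$ for $N\le j\le4N$. Since $\sum_l\varepsilon_l/l<\infty$, the sequence $N^\gamma R_N$ is bounded. Put
$$\bar y:=\frac{R_{2N}\,y_{4N}-R_{4N}\,y_{2N}}{R_{2N}-R_{4N}}.$$
The coefficients of this affine combination are bounded, because $R_{2N}/R_{4N}\ge1+\gamma/4$. This proves the bound on $\|\bar y-y_N\|$. The same combination of the numbers $R_{4N}$ and $R_{2N}$ is zero. Thus $|h(\bar y)|=O(Q_{N,2N})$, and $Q_{N,2N}\le e^{-\sqrt{N/2}}$. ∎

### 4.2 The dynamic method

**Theorem 6.** *Let $\Delta\in(0,1/2]$ and $\alpha:=1/\bigl(2+\sqrt{2+2/\Delta}\bigr)$. There are constants $K,c>0$, depending only on $\Delta$, such that the following hold.*

*(i) Every sequence generated by Algorithm 1 satisfies, for all $k\in\mathbb N$,*
$$\|x^{k+1}-x^k\|\le D(x^k)\le K(k+1)^{-\alpha}d(x^0,F).$$

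*(ii) For every $k\in\mathbb N$ there are $2k+2$ hyperplanes in a Euclidean space, with $F\ne\emptyset$, and a run of Algorithm 1 with $x^0\notin F$, such that*
$$\|x^{k+1}-x^k\|\ge c(k+1)^{-\alpha}d(x^0,F).$$
*Each iteration of this run partitions $I$ into a singleton of weight $1-\Delta$ and one other string of weight $\Delta$.*

*Proof.* Put $\mu:=\sqrt{2\Delta/(1+\Delta)}$. Then
$$\Delta<\mu<1,\qquad\Delta=\frac{\mu^2}{2-\mu^2},\qquad\frac1\alpha=2+\frac2\mu.$$

(i) The first inequality is immediate. For the second, fix $k$ and take $\tau_j$ from Lemma 4 with $L=4/\mu$. Define the reference points
$$z^0:=P_Fx^0,\qquad z^{j+1}:=(1-\tau_j)z^j+\tau_jx^j,\tag{4.5}$$
and the numbers $\sigma_0:=0$ and $\sigma_{j+1}:=(1-\tau_j)\sigma_j+\tau_jD(x^j)$. By convexity, $D(z^j)\le\sigma_j$. The quantities
$$w^j:=x^j-z^j,\quad g^j:=x^j-x^{j+1},\quad b^j:=0,\quad r^j:=\sqrt\mu\,D(x^j),\quad\rho^j:=\sqrt\mu\,\sigma_j$$
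satisfy (4.1) and $\|g^j\|\le Lr^j$.

Fix $j$. Write $D=D(x^j)$, $\sigma=\sigma_j$, $G_t=G_t(x^j)$ and $M:=\sum_t\omega_tG_t$, using the strings and weights of iteration $j$. Then $\|g\|\le M$, and (2.2) gives
$$\langle g,w\rangle\ge\sum_t\omega_tG_t^2-M\sigma.$$
By fitness, $G_{t_0}=D$ for some $t_0$. Applying the Cauchy–Schwarz inequality to $\omega_{t_0}(D-M)=\sum_{t\ne t_0}\omega_t(M-G_t)$, and using $\omega_{t_0}\ge\Delta$, we get
$$\sum_t\omega_tG_t^2-M^2\ge\frac{\Delta}{1-\Delta}(D-M)^2=\frac{\mu^2}{2(1-\mu^2)}(D-M)^2.$$
Consequently,
$$\begin{aligned}\Phi&\le-M^2-\frac{\mu^2}{1-\mu^2}(D-M)^2+2M\sigma+2\mu D\sigma-(2+2\mu)\sigma^2\\&=-\bigl(M-(1+\mu)\sigma\bigr)^2-\frac{\mu^2}{1-\mu^2}\Bigl(D-M-\frac{1-\mu^2}{\mu}\sigma\Bigr)^2\\&\le-\bigl(\mu D-(1+\mu)\sigma\bigr)^2.\end{aligned}$$
The last step uses $p^2+\frac{\mu^2}{1-\mu^2}q^2\ge\mu^2(p+q)^2$. The final expression is nonpositive and at most $4\sigma^2-\mu^2D^2/2$. Hence (4.2) holds, and Lemma 4 proves (i).

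(ii) Put
$$\zeta:=\frac{\mu-\Delta}{1-\Delta}=\frac{\mu(2+\mu)}{2+2\mu},\qquad\lambda:=\frac{\Delta}{\mu-\Delta},\qquad\delta:=\frac{1-\zeta}{1+\lambda}=\frac{(1-\mu)(2+\mu)}{2+2\mu}.$$
Apply Lemma 5 with $\kappa_n=\mu-2\varepsilon_n$, $\delta_n=\delta$ and $N=n_0+k$, where $n_0$ is large and depends only on $\Delta$. Then $\gamma=1/(2+2\mu)$, so that $1/2-\gamma=\alpha$.

*The hyperplanes.* By Lemma 5(i), the vectors $v_l$ are linearly independent. Hence, for $n_0\le n\le N$, there is a vector $m_n$ in their span with $\langle m_n,v_l\rangle=0$ for $l\le n$, and
$$\langle m_n,v_l\rangle=\delta Q_{n,l-1}^2\Bigl(\frac{R_{l-1}}{R_l}-(1-\nu_l)^2\Bigr)=O(\nu_lQ_{n,l-1})\qquad(l>n).$$
By telescoping, $\langle m_n,y_j-y_n\rangle$ equals $\delta(R_n-R_jQ_{n,j}^2)$ for $j\ge n$, and it vanishes for $j<n$. Lemma 5(i), the Cauchy–Schwarz inequality and $\sum_{l>n}\nu_lQ_{n,l-1}\le1$ give
$$\|m_n\|^2\le\sum_{l>n}\frac{\langle m_n,v_l\rangle^2}{\varepsilon_l}=O(\nu_n/\varepsilon_n)=o(1)\,\varepsilon_n.\tag{4.6}$$

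Define $2k+2$ affine functions on $E$ by
$$\varphi_n(y):=\ell_n(y)-\langle m_n,y-y_n\rangle,\qquad\psi_n(y):=\ell_n(y)-(1-\zeta)R_n+\lambda\langle m_n,y-y_n\rangle.$$
To normalize their gradients, we give each of these functions $h$ its own extra coordinate $\xi_h$. Write the points of $E\times\mathbb R^{2k+2}$ as $(\sqrt\mu\,y,\xi)$, and set
$$\tilde h(\sqrt\mu\,y,\xi):=h(y)+\pi_h\xi_h,\qquad\pi_h:=\bigl(1-\|\nabla h\|^2/\mu\bigr)^{1/2}.$$
By (4.6) and $m_n\perp v_n$, we have $\pi_h^2=(2/\mu+o(1))\varepsilon_n\ge\varepsilon_n$ for $h\in\{\varphi_n,\psi_n\}$. Each $\tilde h$ has a unit gradient. Let $C_h$ be its zero set.

For $j\ge n$, Lemma 5(ii) gives, with $Q=Q_{n,j}$,
$$\varphi_n(y_j)=R_j(1-\delta Q+\delta Q^2),\qquad\psi_n(y_j)=R_j(1-\delta Q-\lambda\delta Q^2).\tag{4.7}$$
In particular, $\varphi_j(y_j)=R_j$ and $\psi_j(y_j)=\zeta R_j$. All the values in (4.7), except for $\varphi_j(y_j)$, lie in $(0,R_j)$. For $j<n$, Lemma 5(iii) and $\zeta<\mu$ give
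$$-\bigl(\mu-\zeta+\delta+o(1)\bigr)R_j\le\psi_n(y_j)\le\varphi_n(y_j)<R_j,\tag{4.8}$$
where $\mu-\zeta+\delta=(2-\mu)/(2+2\mu)<1$.

*The run.* Let $x^0:=(\sqrt\mu\,y_N,0)$. At iteration $N-j$, where $n_0\le j\le N$, let $C_{\psi_j}$ form the singleton string, and let all the other hyperplanes form the second string. We claim that:

- the first component of $x^{N-j}$ is $\sqrt\mu\,y_j$;
- for $h\in\{\varphi_n,\psi_n\}$, its coordinate $\xi_h$ is zero if $n\le j$, and lies in $[-\pi_hR_n,0]$ if $n>j$.

This is true for $j=N$. Suppose that it holds for $j$. Then (4.7), (4.8) and $\pi_h^2=o(1)$ show that $C_{\varphi_j}$ is the unique farthest hyperplane from $x^{N-j}$. The step therefore subtracts from the first component the vector
$$\frac{R_j}{\sqrt\mu}\Bigl(\Delta(v_j-m_j)+(1-\Delta)\zeta(v_j+\lambda m_j)\Bigr)=\sqrt\mu\,R_jv_j.$$
The only other changes are that $\xi_{\varphi_j}$ becomes $-\Delta\pi_{\varphi_j}R_j$ and $\xi_{\psi_j}$ becomes $-(1-\Delta)\zeta\pi_{\psi_j}R_j$. The claim follows by induction. The same computation at $j=n_0$ gives
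$$\|x^{k+1}-x^k\|\ge\sqrt{\mu\kappa_{n_0}}.$$

*A common point.* By (4.7), Lemma 5(iv) applies to every $h$. The point $(\sqrt\mu\,\bar y,\xi)$ with $\xi_h:=-h(\bar y)/\pi_h$ belongs to $F$, and
$$\|\xi\|^2\le2K^2N^{6/5}e^{-\sqrt{2N}},$$
which is bounded in $N$. Thus $d(x^0,F)$ is at most a constant multiple of $N^\alpha$. Since $N\le n_0(k+1)$, assertion (ii) follows. ∎

### 4.3 The static method

A fixed singleton string projects onto the same set at every iteration. We can therefore average its past residual vectors rather than only their lengths, and this improves the exponent.

**Theorem 7.** *Let $\theta$ be the greedy weight of $(\Omega,\omega)$, and let $\alpha:=1/(2+2\theta)$.*

*(i) There is an absolute constant $K$ such that every sequence generated by Algorithm 2 satisfies, for all $k\in\mathbb N$,*
$$\|x^{k+1}-x^k\|\le G(x^k)\le K(k+1)^{-\alpha}d(x^0,F).$$

*(ii) If $\theta>0$, then there is $c>0$, depending only on $\theta$, with the following property. Let $k\in\mathbb N$, and suppose that $\Omega$ partitions $I$ and that each string which is not a singleton has more than $k$ indices. Then there are affine subspaces $(C_i)_{i\in I}$ of a Euclidean space, with $F\neq\emptyset$, and a point $x^0\notin F$, such that*
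$$\|x^{k+1}-x^k\|\ge c(k+1)^{-\alpha}d(x^0,F).$$

*Proof.* (i) Fix $k$, take $\tau_j$ from Lemma 4 with $L=18$, and define $z^j$ by (4.5). Let $g_t^j:=x^j-\hat P_t(x^j)$, and put
$$r_t^j:=g_t^j\in\mathcal H\quad(t\in\mathcal S),\qquad r_t^j:=\|g_t^j\|\in\mathbb R\quad(t\notin\mathcal S).$$
We regard $r^j=(r_t^j)_t$ as an element of the product space with the inner product $\sum_t\omega_t\langle\cdot,\cdot\rangle$. Then $\|r^j\|=G(x^j)$. Define $\rho^j$ by $\rho^0=0$ and (4.1).

By induction and convexity, $z^j-\rho_t^j$ belongs to the single set of the string $I_t$ if $t\in\mathcal S$, and $G_t(z^j)\le\rho_t^j$ if $t\notin\mathcal S$. Apply (2.1) in the first case and (2.2) in the second. With $g^j:=\sum_t\omega_tg_t^j=x^j-x^{j+1}$, we obtain
$$\langle g^j,x^j-z^j\rangle\ge\|r^j\|^2-\langle r^j,\rho^j\rangle.\tag{4.9}$$
Now set
$$b^j:=\sum_{t\in\mathcal S}\omega_tg_t^j,\qquad\beta^j:=\sum_{t\in\mathcal S}\omega_t\rho_t^j,\qquad w^j:=x^j-z^j+\beta^j.$$
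Then (4.1) holds and $\|w^0\|=d(x^0,F)$. Omitting the superscripts, we have $\|g\|,\|b\|\le\|r\|$ and $\|\beta\|\le\|\rho\|$. By (4.9),
$$\begin{aligned}\Phi&\le\|g\|^2-2\langle g,\beta\rangle-2\|r\|^2+4\langle r,\rho\rangle-(2+2\theta)\|\rho\|^2\\&=\|g-\beta\|^2-\|\beta\|^2-2\|r-\rho\|^2-2\theta\|\rho\|^2.\end{aligned}$$
The first line is at most $-\|r\|^2+6\|r\|\|\rho\|\le18\|\rho\|^2-\|r\|^2/2$. The second line is nonpositive, because
$$\|g-\beta\|\le\sum_t\omega_t\|r_t-\rho_t\|+\sum_{t\notin\mathcal S}\omega_t\rho_t\le\|r-\rho\|+\sqrt\theta\,\|\rho\|.$$
Thus (4.2) holds, and Lemma 4 proves (i).

(ii) Put $\delta:=\theta/(1+\theta)\le1/2$. Apply Lemma 5 with
$$\kappa_n=2\varepsilon_n,\qquad\delta_n=\delta-2\varepsilon_n/\theta,\qquad N=n_0+k,$$
where $n_0$ is large and depends only on $\theta$. Then $\kappa=0$ and $\gamma=\delta/2$, so that $1/2-\gamma=\alpha$. We add to the path $(y_n)$ an oscillating component, on which the singleton strings will act.

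*The oscillating component.* Let $q_n:=1-2\varepsilon_n/\delta^2$, so that $0<q_n<1-\nu_n$. Since $\delta(1+1/\theta)=1$, we have
$$\delta_n=\delta^2(1+q_n/\theta).$$
Put $R_{n_0-1}:=1$. Choose $s_N,s_{N-1},\dots,s_{n_0-1}\in\mathbb R^{k+2}$ successively, so that $\|s_n\|=\delta R_n$ and $s_{n-1}+q_ns_n$ is orthogonal to $s_n,\dots,s_N$. This is possible because $R_{n-1}>q_nR_n$. With $Q'_{n,j}:=\prod_{l=n+1}^jq_l$, we have
$$\langle s_n,s_j\rangle=(-1)^{j-n}Q'_{n,j}\,\delta^2R_j^2\qquad(n\le j).\tag{4.10}$$

For $n_0\le n\le N$, let $u_n:=(s_n-s_{n-1}/\theta)/R_n$. By (4.10),
$$\|u_n\|^2=1-4\varepsilon_n/\theta+O(1/n),\qquad\langle u_n,s_n\rangle=\delta_nR_n,$$
and
$$|\langle u_n,s_j\rangle|=\delta_nQ'_{n,j}R_j^2/R_n<\delta_nQ_{n,j}R_j\qquad(j>n).\tag{4.11}$$
For $n_0\le j<n$, the same formula gives
$$\langle u_n,s_j\rangle=(-1)^{n-j}Q'_{j,n-1}\,\delta^2R_n\Bigl(q_n+\frac{R_{n-1}^2}{\theta R_n^2}\Bigr).$$
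If this number is positive, then $j\le n-2$ and $Q'_{j,n-1}\le q_{n-1}\le q_n$. It is then at most $\delta^2R_n(q_n^2+q_n/\theta+O(1/n))$, which is at most $\delta_nR_n$ because $1-q_n^2\ge\varepsilon_n$. Hence
$$-(\delta+o(1))R_n\le\langle u_n,s_j\rangle\le\delta_nR_n\qquad(j<n).\tag{4.12}$$

*The sets.* Write the points of $\mathbb R^{k+2}\times E\times\mathbb R^{k+1}$ as $(s,\sqrt\theta\,y,\xi)$, and let $e_{n_0},\dots,e_N$ be the standard basis of the last factor. Define $\pi_n>0$ by
$$\pi_n^2:=1-\|u_n\|^2-\|v_n\|^2/\theta=(2/\theta+o(1))\varepsilon_n\ge\varepsilon_n.$$
The affine function
$$H_n(s,\sqrt\theta\,y,\xi):=\langle u_n,s\rangle+\ell_n(y)-\delta_nR_n+\pi_n\xi_n$$
has the unit gradient $(u_n,v_n/\sqrt\theta,\pi_ne_n)$. Assign the subspace $\{s=0\}$ to every singleton string. In every other string, assign one of the $k+1$ hyperplanes $\{H_n=0\}$ to each index, using each hyperplane at least once.

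*The run.* For $n_0\le j\le N$, put
$$p_j:=\Bigl(s_j,\;\sqrt\theta\,y_j,\;-\theta\sum_{l=j+1}^NR_l\pi_le_l\Bigr).$$
Then $H_j(p_j)=R_j$. If $n<j$, then Lemma 5(ii), (4.11) and $\delta_n<1/2$ give
$$H_n(p_j)=R_j(1-\delta_nQ_{n,j})+\langle u_n,s_j\rangle\in(0,R_j).$$
If $n>j$, then
$$H_n(p_j)=\ell_n(y_j)+\bigl(\langle u_n,s_j\rangle-\delta_nR_n\bigr)-\theta\pi_n^2R_n.$$
By Lemma 5(iii) and (4.12), this is smaller than $R_j$ and at least
$$(1-2\delta)R_n-(\delta+o(1))R_j>-R_j.$$
Hence, at $p_j$, every string that is not a singleton selects the hyperplane $\{H_j=0\}$.

One step of Algorithm 2 therefore maps $p_j$ to
$$p_j-\theta R_j\nabla H_j-(1-\theta)(s_j,0,0).$$
The first component of this point is $\theta(s_j-R_ju_j)=s_{j-1}$, and for $j>n_0$ the point equals $p_{j-1}$. Starting from $x^0:=p_N$, we obtain $x^k=p_{n_0}$. Since $\langle s_{n_0},s_{n_0-1}\rangle<0$,
$$\|x^{k+1}-x^k\|\ge\|s_{n_0}-s_{n_0-1}\|\ge\|s_{n_0}\|=\delta.$$

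*A common point.* By Lemma 5(ii), the functions $h_n:=\ell_n-\delta_nR_n$, $n_0\le n\le N$, satisfy the hypothesis of Lemma 5(iv). The point $(0,\sqrt\theta\,\bar y,\xi)$ with $\xi_n:=-h_n(\bar y)/\pi_n$ belongs to $F$. As in Theorem 6, $\|\xi\|$ is bounded in $N$, and $\|s_N\|\le1$. Thus $d(x^0,F)$ is at most a constant multiple of $N^\alpha\le n_0^\alpha(k+1)^\alpha$, and (ii) follows. ∎

The two theorems isolate the effect of changing the strings while keeping their lengths and weights fixed.

**Corollary 8.** *Let $\Delta\in(0,1/2]$, and let every iteration partition $I$ into a singleton of weight $1-\Delta$ and one other string of weight $\Delta$. For $k\ge1$, consider the supremum of $D(x^k)/d(x^0,F)$ over all finite families of sets, all $x^0\notin F$ and all such runs. Up to factors depending only on $\Delta$, it equals $k^{-1/(2+2\Delta)}$ if the partition is fixed, and $k^{-1/(2+\sqrt{2+2/\Delta})}$ if the partition may change.*

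*Proof.* For the first assertion, combine (3.1) with Theorem 7, noting that $\theta\le\Delta$, with equality when $|I|\ge3$. The second assertion is Theorem 6. ∎

For $\Delta=1/2$, the two exponents are $1/3$ and $1/(2+\sqrt6)\approx0.225$. As $\Delta\to0$, the first tends to $1/2$, while the second is asymptotic to $\sqrt{\Delta/2}$.

## 5 Concluding Comments

The worst-case rate of the static method depends on the strings and weights through a single number, the greedy weight. Allowing the strings to change lowers the guaranteed exponent below that of every static method. Our examples consist of finitely many affine subspaces in finite dimensions, so the bounded regularity assumptions of [5] do not improve these uniform rates.

The examples depend on $k$, and the number of sets in them grows with $k$. They show that no better bound independent of the number of sets is possible. We do not claim that Theorem 7(i) is sharp once $k$ greatly exceeds the lengths of the strings. For instance, a single string of length two gives alternating projections, whose residuals are nonincreasing and hence $O(k^{-1/2})$. We have not determined the joint dependence on $k$ and the string lengths. Another question is whether a uniform rate exists for firmly nonexpansive operators, which lie between the projections studied here and the cutters of Remark 3.
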